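# A Short Proof of the Overfitting Bounds in Robust Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

How far above chance can $k$ robust accuracy queries push a classifier on a test set with $n$ examples and $m$ classes? Xu and Liu gave upper and lower bounds that agree up to logarithms and a factor depending on the feature distribution. We give a short elementary proof of these bounds. The lower bounds come from one kind of query, a fourth moment estimate and binary search, with no concentration inequality. We also correct the definition of the distribution factor, since the lower bound is false with the published one.

## 1 Introduction

Every score reported on a test set leaks information about its labels, and an analyst who sees many scores can use that information to overfit. Xu and Liu [1] measured this effect when the score is robust accuracy. Their main theorem says that the best achievable advantage over chance has order $\sqrt{k/(mn)}$ for $k\lesssim n/m$ and order $k/n$ for larger $k$, up to logarithms and a factor $\Phi$ in the lower bounds.

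This paper derives both lower bounds from one operation: start from the constant classifier $1$, relabel a block of test points, and see whether the score rises. With few queries, we keep the relabeled block when it does. With many queries, we bisect the block until we find a point responsible for the rise. Only points whose perturbation balls meet no other test ball are ever relabeled, so robustness enters the proof through a single identity.

### 1.1 Related works

**Test set reuse.** Feldman, Frostig and Hardt [2] proved the non-robust upper bound by counting answer sequences. Acharya and Suresh [3] gave efficient attacks that match it up to logarithms, and [1] adapts these arguments to robust accuracy. The proofs in [2, 3] are the simplest earlier ones we know. We keep the counting idea of [2]. Our small-$k$ attack is essentially that of [3], including its one-query case and its use of random blocks, but our analysis differs. Our large-$k$ attack differs from those of all three papers.

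**Mastermind and group testing.** Testing a pool and bisecting it when the test is positive is the binary splitting method of group testing [4]. Chvátal [5] and Goodrich [6] use divide and conquer to recover an entire Mastermind code, and the queries in [6] have the same form as ours. We apply this classical idea to partial recovery. The moment estimate in Lemma 1 is also standard; see Berger [7]. No result from these papers is assumed below.

## 2 Summary of results

We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The symbol $\mathbb 1\{\cdot\}$ is an indicator, and $\tilde O$ hides logarithmic factors. Throughout, $k,n\ge1$ and $m\ge2$.

### 2.1 Problem formulation

We use the model of [1]. The test set is $S=\{(x_j,c_j)\}_{j=1}^n$. Its features are i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d$. Its labels are i.i.d. uniform on $[m]$ and independent of the features. Fix $p\ge1$ and $r\ge0$, and let $\mathcal U(x)$ be the closed $\ell_p$ ball of radius $r$ about $x$. A classifier $f:\mathbb R^d\to[m]$ has robust accuracy

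$$\mathrm{Acc}(f)=\frac1n\sum_{j=1}^n\mathbb 1\{f\equiv c_j\text{ on }\mathcal U(x_j)\}.$$

A $k$-query algorithm sees the features, obtains $\mathrm{Acc}(f)$ for at most $k$ classifiers, and outputs a classifier $\hat f$. It may be randomized and adaptive. Let $h_{\mathcal U}(k,n,m)$ be the supremum of $\mathbb E\,\mathrm{Acc}(\hat f)$ over all such algorithms. We call $\mathbb E\,\mathrm{Acc}(\hat f)-1/m$ the *bias* of the algorithm.

An index $j$ is *isolated* if $\|x_j-x_i\|_p>2r$ for all $i\neq j$. Define

$$\Phi=\Phi_{\mathcal D}(n)=\Pr\{\text{index }1\text{ is isolated}\}.$$

This factor is at most $1$ and is nonincreasing in $n$.

### 2.2 Main results

**Theorem 1.** *Let $n\ge m$. For $k\le1+2n/m$,*

$$\frac1m+\frac\Phi4\sqrt{\frac{k}{mn}}\;\le\;h_{\mathcal U}(k,n,m)\;\le\;\frac1m+\tilde O\left(\sqrt{\frac k{mn}}\right).$$

*For $k>1+2n/m$,*

$$\frac1m+\Phi\min\left\{\frac14,\frac{k}{20n\log_2m}\right\}\;\le\;h_{\mathcal U}(k,n,m)\;\le\;\frac1m+\tilde O\left(\frac kn\right).$$

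This is Theorem 1 of [1], with the factor $\Phi$ corrected as explained in Section 2.4. It is stronger in two respects. The leading term of the lower bounds is $1/m$ rather than $\Phi/m$. Also, every $k$ is covered, whereas the formal lower bounds of [1] omit $1+n/(2m)<k\le18m\ln m/\Phi$.

### 2.3 Overview of techniques

- **Upper bounds (Theorem 2).** One exponential moment gives both regimes, in probability and in expectation.
- **Few queries (Theorem 3).** The gain on a block is the positive part of a centered sum, which Hölder's inequality bounds from below. This replaces the two multinomial lemmas of [3], together with the negative correlation argument and the binomial mean deviation bound behind them.
- **Many queries (Theorem 4).** The attacks in [1, 3] decode labels statistically from a balanced random query matrix. Their analysis needs negative association, Chernoff bounds and a union bound over competing labels. Binary search never returns a wrong label, so we only have to estimate how often a search starts.

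### 2.4 Discussion

The statement in [1] needs two repairs.

**The cap.** A lower bound that grows linearly in $k$ must be truncated, because accuracy is at most $1$. We truncate at $1/4$, which affects only constants. The argument of [1] stops there too, since it decodes $t\le n$ labels and claims a gain of $1/4$ on each.

**The factor $\Phi$.** Let $\Gamma_S$ be the set of points whose nearest test feature is attained by at least two indices. The formula printed in [1] is the minimum, over feature sets, of the $\mathcal D$-mass of $\mathcal U(\Gamma_S)$. The proofs there use a different quantity,

$$\Psi_r(n)=\inf_g\Pr_{x\sim\mathcal D}\{g\text{ is constant on }\mathcal U(x)\}.$$

Here $g$ ranges over nearest neighbor rules built on $n$ labeled points of the support, which we take to be distinct so that $g$ fits their labels.

With either quantity the lower bound is false in general. The printed formula equals $1$ when $\mathcal D$ is a point mass and $n\ge2$. The quantity $\Psi_r(n)$ equals $1$ when $\mathcal D$ consists of $n$ atoms more than $2r$ apart, one of which has mass $1-n^{-2}$. In both examples all test features coincide with probability at least $1-1/n$, and then no classifier beats the most frequent label. For $m=2$ this gives

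$$h_{\mathcal U}(k,n,2)\le\frac12+\frac1{2\sqrt n}+\frac1n,$$

while the claimed bound at $k=\lfloor n/4\rfloor$ is $\frac12+\Omega(1)$.

The reason is that $\Psi_r$ concerns a fresh point, whereas accuracy is measured at the points from which the classifier was built. Our $\Phi$ is the same probability of avoiding $\mathcal U(\Gamma_S)$, taken at a test point. Moreover, if $\mathcal D$ has no atoms, Theorem 1 implies the bounds with $\Psi_r(n)$ itself, up to a constant depending only on $d$. Section 3.3 proves these two comparisons. The proof of Theorem 1 does not use them.

## 3 Proofs of main results

### 3.1 Upper bounds

**Theorem 2.** *For $0<\delta\le1$, let $b=k\ln(n+1)+\ln(1/\delta)$ and $\epsilon_\delta=2\max\{\sqrt{b/(mn)},\,b/n\}$. Every $k$-query algorithm satisfies*

$$\Pr\{\mathrm{Acc}(\hat f)\ge1/m+\epsilon_\delta\}\le\delta\qquad\text{and}\qquad\mathbb E\,\mathrm{Acc}(\hat f)\le1/m+\epsilon_1.$$

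*Proof.* Condition on the features and on the algorithm's randomness. The answers then determine $\hat f$, so $\hat f$ lies in a fixed list of at most $(n+1)^k$ classifiers. For each $f$ in the list, $n\,\mathrm{Acc}(f)$ is at most $\#\{j:f(x_j)=c_j\}$, which is binomial with parameters $n$ and $1/m$.

Put $Y=n\,\mathrm{Acc}(\hat f)-n/m$ and $\lambda=\min\{1,\sqrt{bm/n}\}$. Summing over the list and using $e^\lambda-1-\lambda\le\lambda^2\le bm/n$, we get

$$\mathbb E\,e^{\lambda Y}\le(n+1)^k\exp\left(\frac nm(e^\lambda-1-\lambda)\right)\le(n+1)^ke^b=\delta e^{2b}.$$

Since $2b/\lambda=n\epsilon_\delta$, Markov's inequality gives the first claim. Jensen's inequality with $\delta=1$ gives the second. $\square$

The upper bounds of Theorem 1 follow, because $k/n\le\sqrt{3k/(mn)}$ in the first regime and $\sqrt{k/(mn)}\le k/n$ in the second.

### 3.2 Lower bounds

Let $I$ be the set of isolated indices. It is independent of the labels, and $\mathbb E|I|=\Phi n$. For $q\in[m]^n$, let $f_q$ equal $q_j$ on $\mathcal U(x_j)$ for each $j\in I$, and equal $1$ everywhere else. The ball of an isolated index meets no other test ball, so $f_q$ is well defined and constant on every test ball. Comparing it with the constant classifier $f_{\mathbf 1}\equiv1$ gives

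$$G(q):=n\,\mathrm{Acc}(f_q)-n\,\mathrm{Acc}(f_{\mathbf 1})=\sum_{j\in I}\big(\mathbb 1\{c_j=q_j\}-\mathbb 1\{c_j=1\}\big).\tag{1}$$

Since $\mathbb E\,\mathrm{Acc}(f_{\mathbf 1})=1/m$, an algorithm that outputs $f_q$ has bias $\mathbb E\,G(q)/n$.

Our first query is always $f_{\mathbf 1}$. For any $B\subseteq[n]$ and label $\ell$, one more query, with $q=\ell$ on $B$ and $q=1$ elsewhere, then reveals

$$T(B,\ell)=\sum_{j\in B\cap I}\big(\mathbb 1\{c_j=\ell\}-\mathbb 1\{c_j=1\}\big).$$

For small $k$ we need one estimate.

**Lemma 1.** *Let $Z$ be a sum of independent centered variables $\xi_j\in[-1,1]$, and let $v=\mathbb EZ^2$. Then*

$$\mathbb EZ_+=\mathbb EZ_-\ge\frac v{2\sqrt{1+3v}}.$$

*Proof.* Expanding the fourth power gives $\mathbb EZ^4\le\sum_j\mathbb E\xi_j^4+3v^2\le v(1+3v)$. Hölder's inequality gives $v^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. Finally, $\mathbb EZ_+=\mathbb EZ_-=\frac12\mathbb E|Z|$ because $Z$ is centered. $\square$

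> **Algorithm 1 (few queries).**
> 1. Query $f_{\mathbf 1}$. If $k=1$, stop: output the constant $1$ if $\mathrm{Acc}(f_{\mathbf 1})\ge1/m$, and the constant $2$ otherwise.
> 2. Put each index independently and uniformly into one of $K=k-1$ blocks $B_1,\dots,B_K$. Query every $T(B_i,2)$.
> 3. Output $f_q$, where $q=2$ on the blocks with $T(B_i,2)>0$ and $q=1$ elsewhere.

**Theorem 3.** *For $k=1$, Algorithm 1 has bias at least $1/(2\sqrt{m^2+3mn})$. For $k\ge2$, it has bias at least $\Phi/\sqrt{m^2+6mn/(k-1)}$. In particular, if $n\ge m$ and $k\le1+2n/m$, its bias is at least $\frac\Phi4\sqrt{k/(mn)}$.*

*Proof.* *Case $k=1$.* Let $Z=\#\{j:c_j=1\}-n/m$. Its variance is $v=\frac{m-1}m\cdot\frac nm$. Given $Z$, the expected number of labels equal to $2$ is $n/m-Z/(m-1)$. By Lemma 1, the bias is

$$\frac1n\left(\mathbb EZ_++\frac{\mathbb EZ_-}{m-1}\right)\ge\frac{m}{n(m-1)}\cdot\frac v{2\sqrt{1+3n/m}}=\frac1{2\sqrt{m^2+3mn}}.$$

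For $n\ge m$ this is at least $1/(4\sqrt{mn})$.

*Case $k\ge2$.* By (1), $G(q)=\sum_iT(B_i,2)_+$. Given $I$, each $T(B_i,2)$ is a sum of $|I|$ independent terms. Each term takes the values $1$ and $-1$ with probability $1/(mK)$ apiece, and is otherwise $0$. The variance of the sum is $2|I|/(mK)\le2n/(mK)$, so Lemma 1 gives

$$\frac{\mathbb E\,G(q)}n\ge\frac Kn\cdot\frac{\mathbb E|I|/(mK)}{\sqrt{1+6n/(mK)}}=\frac\Phi{\sqrt{m^2+6mn/K}}.$$

If $K\le2n/m$, then $m^2+6mn/K\le8mn/K\le16mn/k$, which gives the last claim. $\square$

For large $k$ we use small blocks and search inside them. Let $w=\lceil m/4\rceil$, $s=\lceil n/w\rceil$ and $L=1+\lceil\log_2w\rceil$. Then $L\le\log_2m$. This is clear when $w=1$, and otherwise $2^L\le4(w-1)<m$.

> **Algorithm 2 (many queries).**
> 1. Query $f_{\mathbf 1}$, set $q=(1,\dots,1)$, and split $[n]$ into $s$ fixed blocks of size at most $w$.
> 2. Among the $s(m-1)$ pairs $(B,\ell)$ of a block and a label $\ell\ne1$, choose $t=\min\{s(m-1),\lfloor(k-1)/L\rfloor\}$ uniformly without replacement.
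> 3. For each chosen pair, query $T(B,\ell)$. If it is positive, halve $B$ repeatedly, always keeping a half on which $T(\cdot,\ell)$ is positive. When one index $j$ remains, set $q_j=\ell$.
> 4. Output $f_q$.

**Theorem 4.** *Let $N=\max\{n,m\}$. For every $k\ge1$,*

$$h_{\mathcal U}(k,n,m)\ge\frac1m+\Phi\min\left\{\frac14,\frac k{20N\log_2m}\right\}.$$

*Proof.* If $k\le L$, the one-query bias in Theorem 3 is at least $1/(4N)$, which suffices. So let $k>L$ and run Algorithm 2.

The function $T(\cdot,\ell)$ is additive. Hence a set with positive value has a half with positive value, and one query finds such a half. Each pair therefore costs at most $L$ queries, and the total is at most $1+tL\le k$. A search ends with $T(\{j\},\ell)>0$, which means that $j\in I$ and $c_j=\ell\neq1$. Different pairs thus yield different indices, and by (1), $G(q)$ equals the number of chosen pairs with $T(B,\ell)>0$.

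We have $T(B,\ell)>0$ whenever some $j\in B\cap I$ has label $\ell$ and no other index of $B$ has label $1$ or $\ell$. These events are disjoint for different $j$. Given $I$, each has probability at least

$$\frac1m\left(1-\frac{2(w-1)}m\right)\ge\frac1{2m}.$$

A uniformly chosen block has $\mathbb E|B\cap I|=\Phi n/s$. Therefore

$$\frac{\mathbb E\,G(q)}n\ge\frac{\Phi t}{2ms}.$$

If $t=s(m-1)$, this is at least $\Phi/4$. Otherwise $t=\lfloor(k-1)/L\rfloor\ge1$, so $k\le(t+1)L\le2tL$. Since $ms\le4n+m\le5N$, the bias is then at least $\Phi k/(20NL)$. $\square$

This completes the proof of Theorem 1.

**Remark 1 (the constants of [1]).** Theorem 3 of [1] states the bound $\Phi/m+\sqrt\Phi\,a$, where $a=\frac18\sqrt{k/(mn)}$, for $n\ge m$ and $k\le1+n/(2m)$. In that range $a\le1/m$, so our bound is at least $1/m+\Phi a\ge\Phi/m+a$, which implies it.

Theorem 4 of [1] states the bound $\Phi/m+\Phi k/(144n\ln m)$ for $k>18m\ln m/\Phi$. Below the cap, that is, for $k\le36n\ln m$, this range forces $N\le2n$. Our Theorem 4 then implies the bound, because $40\log_2m<144\ln m$.

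**Remark 2 (nonadaptive queries).** The attacks of [1] choose their queries in advance, as Algorithm 1 does. Theorem 4 can be obtained in this way too when $k\ge mL'$, where $L'=1+\lceil\log_2m\rceil\le2\log_2m$. This includes the range treated in [1].

For $B\subseteq I$, the $m-1$ values $T(B,\ell)$ determine all label counts on $B$, since the counts sum to $|B|$ (as in [6]). Cut $I$ into groups of $m$ indices, the last possibly shorter. Use the first $\lfloor k/(mL')\rfloor$ groups, or all of them if there are fewer, and number the positions in each from $0$. Obtain the counts on each group and, for each binary digit, on the positions where that digit is $1$. These are standard bit tests [8], and they take at most $k$ queries in all.

If a label $\ell\ne1$ occurs exactly once in a group, the counts spell out its position $j$, and we set $q_j=\ell$. Each index used is relabeled with probability at least $(1-1/m)^m\ge1/4$. At least $|I|\min\{1,k/(2nL')\}$ indices are used. So the bias is at least $\Phi\min\{1/4,\,k/(16n\log_2m)\}$.

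### 3.3 Comparison of the distribution factors

**Proposition 1.** *(a) $\Phi=\Pr\{x_1\notin\mathcal U(\Gamma_S)\}$.*

*(b) Suppose that $\mathcal D$ has no atoms, and let $M=(4d+1)^d$. Then $\Phi\ge\Psi_{3r}(2n)$. If $n\ge4M^2$, then also $\Phi\ge e^{-4M^2}\Psi_r(n)$.*

*Proof.* (a) If index $1$ is isolated, every point of $\mathcal U(x_1)$ has $x_1$ as its unique nearest feature. Otherwise, the midpoint of $x_1$ and its nearest other feature lies in $\mathcal U(x_1)\cap\Gamma_S$.

(b) For $r=0$ we have $\Phi=1$, so let $r>0$. In any set of positive mass we can place two new support points labeled $1$ and $2$, which we call *twins*. A nearest neighbor rule is not constant on a ball containing twins, whatever other points are added to reach the required number.

For the first inequality, condition on $x_2,\dots,x_n$ and place twins within distance $r$ of each. If index $1$ is not isolated, the ball of radius $3r$ about $x_1$ contains twins. Thus $\Psi_{3r}(2n)$ is at most the conditional probability of isolation, and averaging gives the claim.

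For the second, tile $\mathbb R^d$ by half-open cubes of side $r/d$, which have diameter at most $r$. Call two cubes neighbors if they contain points within distance $2r$. Each cube has at most $M$ neighbors, itself included. Call a cube *crowded* if it has a neighbor of mass greater than $2M/n$. At most $n/2$ cubes are crowded. Placing twins in each crowded cube of positive mass shows that the uncrowded cubes have total mass at least $\Psi_r(n)$. If $x_1$ lies in an uncrowded cube, the ball of radius $2r$ about it has mass at most $2M^2/n\le1/2$. Index $1$ is then isolated with probability at least $(1-2M^2/n)^{n-1}\ge e^{-4M^2}$. $\square$

For $m\le n<4M^2$, one query already gives bias at least $1/(4n)\ge e^{-4M^2}$. Hence, for every atomless $\mathcal D$, Theorem 1 also holds with $e^{-4M^2}\Psi_r(n)$ in place of $\Phi$.

## 4 Conclusion

Relabeling only isolated test points turns a robust accuracy query into a signed count of labels. The $\sqrt{k/(mn)}$ lower bound then follows from a fourth moment, and the $k/(n\log m)$ lower bound from binary search. Together with one exponential moment for the upper bound, this proves the characterization of Xu and Liu, with a corrected distribution factor, for every query budget. The logarithmic gap between the bounds is not addressed here.
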